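# An Elementary Proof of the Bijection between Regular Exponential Families and Regular Bregman Divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Banerjee, Merugu, Dhillon and Ghosh (2005) proved that regular exponential families are in bijection with regular Bregman divergences. The hard half of their proof is a citation of Devinatz's theorem, which represents a continuous exponentially convex function of several variables as a Laplace transform. In this paper, we give a short proof of the bijection that includes a proof of this representation, in every dimension and on every open convex domain. We regard the values of the function on a small cube as a multilinear form in the one-variable functions $u^s(1-u)^{1-s}$. Factoring a polynomial in one variable shows that the form is positive, and piecewise linear interpolation turns it into a measure. No operator theory, moment theorem or extension theorem for bimeasures is needed.

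**Keywords:** Bregman divergences, exponential families, exponentially convex functions, Laplace transforms

## 1. Introduction

Squared loss goes with the Gaussian distribution, I-divergence with the Poisson, and the Itakura-Saito distance with the exponential. Theorem 6 of Banerjee et al. (2005) explains these pairings: convex conjugation of the cumulant function gives a bijection between regular exponential families and *regular* Bregman divergences. This theorem identifies soft clustering under such a divergence with the estimation of a mixture model.

Passing from a family to a divergence is a calculation. In the other direction one must produce a measure, starting only from the positive semi-definiteness of a kernel $f(\boldsymbol\alpha+\boldsymbol\beta)$. The original proof obtains this measure from Devinatz (1955), so its main difficulty lies outside the paper. This raises a question: *can the measure be built directly, with the tools of a first course in measure theory?*

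We show that it can. The familiar obstacle in several variables is that a non-negative polynomial need not be a sum of squares. We avoid it by testing the kernel only on *products* of non-negative functions of one variable. Each factor is a square, so the product is a square. Products of approximate hat functions then give the masses of discrete measures that converge to the one we want.

### 1.1 Contributions

1. We prove the representation theorem from two short lemmas and a direct construction (Section 3). The statement is classical, and our contribution is the proof. Section 5 credits the ideas used and compares the proof with earlier routes.
2. We deduce the full bijection (Section 4) without using any lemma of Banerjee et al. (2005), the theory of steep cumulant functions, or the duality theorem for functions of Legendre type. We also verify that the constructed family has exactly the prescribed natural parameter space.

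Vectors are in bold face, and $\|\cdot\|$ is the supremum norm on $C[0,1]$. Measures are Borel, and non-negative unless called signed. For $\psi:\mathbb R^d\to(-\infty,\infty]$, we write $\operatorname{dom}\psi=\{\psi<\infty\}$, denote the subdifferential by $\partial\psi$, and set $\psi^*(\mathbf x)=\sup_{\boldsymbol\theta}\{\langle\mathbf x,\boldsymbol\theta\rangle-\psi(\boldsymbol\theta)\}$. *Closed* means lower semi-continuous.

## 2. Preliminaries

This section defines the two sides of the bijection and lists the textbook facts we use.

**Definition 1** Let $\phi:\mathbb R^d\to(-\infty,\infty]$ be convex, and let it be differentiable and strictly convex on the non-empty set $\operatorname{int}(\operatorname{dom}\phi)$. Its *Bregman divergence* is the function
$$d_\phi(\mathbf x,\mathbf y)=\phi(\mathbf x)-\phi(\mathbf y)-\langle\mathbf x-\mathbf y,\nabla\phi(\mathbf y)\rangle$$
on $\operatorname{dom}\phi\times\operatorname{int}(\operatorname{dom}\phi)$.

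The *Laplace transform* of a measure $\nu$ on $\mathbb R^d$ is $Z_\nu(\boldsymbol\theta)=\int e^{\langle\boldsymbol\theta,\mathbf x\rangle}d\nu(\mathbf x)$. For $\nu\ne0$, put $\psi_\nu=\log Z_\nu$ and $\Theta_\nu=\operatorname{dom}\psi_\nu$.

**Definition 2** A non-zero measure $\nu$ is *regular* if $\Theta_\nu$ is non-empty and open and $\nu$ is not concentrated on an affine hyperplane. It generates the *regular exponential family* $\mathcal F_\nu$, which is the set of distributions
$$dP_{\nu,\boldsymbol\theta}(\mathbf x)=e^{\langle\boldsymbol\theta,\mathbf x\rangle-\psi_\nu(\boldsymbol\theta)}\,d\nu(\mathbf x),\qquad\boldsymbol\theta\in\Theta_\nu .$$

The hyperplane condition says that the statistic $\mathbf x$ is minimal. Every member of $\mathcal F_\nu$ generates the same family, so requiring a finite base measure would give the same class of families.

**Definition 3** A real function $f$ on an open convex set $\Theta\subseteq\mathbb R^d$ is *exponentially convex* if
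$$\sum_{k,l}\alpha_k\overline{\alpha_l}\,f(\boldsymbol\theta_k+\boldsymbol\theta_l)\ge0$$
for all finite systems of numbers $\alpha_k\in\mathbb C$ and points $\boldsymbol\theta_k\in\frac12\Theta$.

**Definition 4** A function $\psi:\mathbb R^d\to(-\infty,\infty]$ is *admissible* if it is closed, its domain $\Theta$ is non-empty, open and convex, $\psi$ is strictly convex on $\Theta$, and $e^\psi$ is continuous and exponentially convex on $\Theta$. A *regular Bregman divergence* is a divergence $d_{\psi^*}$ with $\psi$ admissible.

Two points of reading are made explicit here. First, Banerjee et al. (2005) also list the test points $\boldsymbol\theta_k$ as members of $\Theta$. This is automatic when $\mathbf 0\in\Theta$, as it is for their finite base measures. It cannot be imposed in general, since the condition would be vacuous for $\Theta=(1,2)$. Second, their proof uses closedness when it recovers $\psi$ as the conjugate of $\psi^*$. Section 4.4 shows that closedness excludes only divergences for which the assertion is false.

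We use the following facts from analysis (Rudin, 1987; Billingsley, 1995).

- **(A1)** A subspace of $C[0,1]$ is dense if no non-zero finite signed measure annihilates it.
- **(A2)** A sequence of measures on $[0,1]^d$ with bounded masses has a weakly convergent subsequence.
- **(A3)** A finite measure on $\mathbb R^d$ is determined by its characteristic function.

We also use two facts about a closed proper convex function $g$ (Rockafellar, 1970, Theorems 12.2, 23.4, 23.5 and 25.1).

- **(C1)** The conjugate $g^*$ is closed, proper and convex, and $g^{**}=g$. The relations $\boldsymbol\mu\in\partial g(\boldsymbol\theta)$, $\boldsymbol\theta\in\partial g^*(\boldsymbol\mu)$ and $g(\boldsymbol\theta)+g^*(\boldsymbol\mu)=\langle\boldsymbol\mu,\boldsymbol\theta\rangle$ are equivalent.
- **(C2)** The set $\partial g$ is non-empty on $\operatorname{int}(\operatorname{dom}g)$ and empty off $\operatorname{dom}g$. It is a singleton exactly at the interior points where $g$ is differentiable, and there it consists of the gradient.

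## 3. Exponentially Convex Functions and Laplace Transforms

In this section, we construct the base measure. We first recall the standard proof that Laplace transforms determine measures, then study a space of functions of one variable, and finally prove the representation theorem.

### 3.1 Uniqueness

**Lemma 1** *If $Z_{\nu_1}$ and $Z_{\nu_2}$ are finite and equal on a non-empty open set, then $\nu_1=\nu_2$.*

**Proof** Multiplying both measures by $e^{\langle\mathbf a,\mathbf x\rangle}$, with $\mathbf a$ in the set, we may assume that the set contains $\mathbf 0$. Fix $\mathbf v\in\mathbb R^d$. For small $\varepsilon>0$, the two functions $z\mapsto\int e^{z\langle\mathbf v,\mathbf x\rangle}d\nu_j(\mathbf x)$ are holomorphic in the strip $|\operatorname{Re}z|<\varepsilon$ and agree on $(-\varepsilon,\varepsilon)$. Hence they agree at $z=i$, and (A3) applies. ■

### 3.2 Fractional Bernoulli Likelihoods

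For $s,u\in[0,1]$, let
$$b_s(u)=u^s(1-u)^{1-s},$$
with $b_0(u)=1-u$ and $b_1(u)=u$. These functions are continuous in $u$ and take values in $[0,1]$. For $0<s<1$ they vanish at both endpoints. In terms of the logit $\ell(u)=\log\frac{u}{1-u}$,
$$b_s(u)=(1-u)\,e^{s\ell(u)},\qquad 0<u<1.\tag{1}$$
Distinct exponentials are linearly independent, so the $b_s$ are too. Let $\mathcal E$ be the real span of the $b_s$ with $s\in[0,1]$ *rational*. Note that $1=b_0+b_1\in\mathcal E$.

**Lemma 2**

*(a) The space $\mathcal E$ is dense in $C[0,1]$.*

*(b) If $p=\sum_{k=0}^Nc_kb_{k/N}\in\mathcal E$ is non-negative, there are $\alpha_0,\dots,\alpha_N\in\mathbb C$ such that*
$$p=\sum_{k,l=0}^N\alpha_k\overline{\alpha_l}\;b_{(k+l)/(2N)} .$$

**Proof** (a) Let a finite signed measure $\rho=\rho^+-\rho^-$ annihilate $\mathcal E$. Then $\int_{(0,1)}b_s\,d\rho=0$ for rational $s\in(0,1)$, and hence for all $s\in(0,1)$ by bounded convergence. By (1), the images under $\ell$ of the two measures $(1-u)\,d\rho^\pm(u)$ on $(0,1)$ have the same finite Laplace transform on $(0,1)$. They coincide by Lemma 1, so $\rho$ vanishes on $(0,1)$. Testing against $b_0$ and $b_1$ shows that $\rho$ has no mass at the endpoints either. Now apply (A1).

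(b) For $0<u<1$, put $z=e^{\ell(u)/(2N)}$, so that $b_{r/(2N)}(u)=(1-u)z^r$. Then $p(u)=(1-u)P(z)$, where $P(z)=\sum_kc_kz^{2k}$. The polynomial $P$ is even and non-negative on $(0,\infty)$, so it is non-negative on $\mathbb R$. Its real roots therefore have even multiplicity, while its other roots occur in conjugate pairs. Thus $P(z)=\big|\sum_{k=0}^N\alpha_kz^k\big|^2$ for real $z$. Expanding and multiplying by $1-u$ gives the identity on $(0,1)$, and continuity extends it to $[0,1]$. ■

### 3.3 The Representation Theorem

**Theorem 1** *Let $f$ be continuous and exponentially convex on a non-empty open convex set $\Theta\subseteq\mathbb R^d$. Then there is a unique measure $\nu$ with $Z_\nu=f$ on $\Theta$.*

**Proof** Uniqueness is Lemma 1. For existence, fix a cube $\mathbf a+\delta[0,1]^d\subset\Theta$ with $\delta>0$. Define a multilinear form $L$ on $\mathcal E^d$ by its values on the basis:
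$$L(b_{s_1},\dots,b_{s_d})=f(\mathbf a+\delta\mathbf s).\tag{2}$$
The same rule defines $L$ on complex linear combinations.

*Step 1: $L$ is positive, hence continuous.* Let $p_1,\dots,p_d\in\mathcal E$ be non-negative. Apply Lemma 2(b) to each $p_j$, with a common denominator $N$, and call the coefficients $\alpha_{j,k}$. For $\mathbf k\in\{0,\dots,N\}^d$, put
$$\alpha_{\mathbf k}=\prod_j\alpha_{j,k_j},\qquad\boldsymbol\theta_{\mathbf k}=\tfrac12(\mathbf a+\delta\mathbf k/N)\in\tfrac12\Theta .$$
Multilinearity and exponential convexity give
$$L(p_1,\dots,p_d)=\sum_{\mathbf k,\mathbf l}\alpha_{\mathbf k}\overline{\alpha_{\mathbf l}}\,f(\boldsymbol\theta_{\mathbf k}+\boldsymbol\theta_{\mathbf l})\ge0.\tag{3}$$
Now let $g_j\in\mathcal E$ satisfy $\|g_j\|\le1$. The non-negative functions $(1\pm g_j)/2\in\mathcal E$ have difference $g_j$ and sum $1$. Summing over all $2^d$ choices of signs and using (3), we get
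$$|L(g_1,\dots,g_d)|\le\sum_{\pm}L\Big(\frac{1\pm g_1}2,\dots,\frac{1\pm g_d}2\Big)=L(1,\dots,1).$$
So $L$ is a bounded multilinear form, and is therefore jointly continuous.

*Step 2: $L$ is given by a measure.* For $0\le k\le n$, let $\tau_{n,k}(u)=\max\{0,1-|nu-k|\}$ be the hat function at $k/n$. By Lemma 2(a), choose $p_{n,k}\in\mathcal E$ within $n^{-2}$ of $\tau_{n,k}+n^{-2}$. Then $p_{n,k}\ge0$. For $g\in\mathcal E$, the function
$$T_ng=\sum_{k=0}^ng(k/n)\,p_{n,k}\in\mathcal E$$
is within $2(n+1)n^{-2}\|g\|$ of the piecewise linear interpolant $\sum_kg(k/n)\tau_{n,k}$. Hence $T_ng\to g$ uniformly.

Let $m_n$ be the measure on $[0,1]^d$ that gives each grid point $\mathbf k/n$ the mass $L(p_{n,k_1},\dots,p_{n,k_d})$, which is non-negative by (3). For $g_1,\dots,g_d\in\mathcal E$,
$$\int\prod_jg_j(u_j)\,dm_n(\mathbf u)=L(T_ng_1,\dots,T_ng_d)\longrightarrow L(g_1,\dots,g_d).$$
Taking every $g_j=1$ shows that the masses of the $m_n$ are bounded. By (A2), a subsequence converges weakly to a finite measure $m$. Taking $g_j=b_{s_j}$, we obtain
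$$f(\mathbf a+\delta\mathbf s)=\int_{[0,1]^d}\prod_jb_{s_j}(u_j)\,dm(\mathbf u)\tag{4}$$
for rational $\mathbf s\in(0,1)^d$. By continuity of $f$ and bounded convergence, (4) holds for all $\mathbf s\in(0,1)^d$.

*Step 3: change of variables.* For such $\mathbf s$, the integrand in (4) vanishes on the boundary of $[0,1]^d$. In the interior, put $x_j=\ell(u_j)/\delta$. By (1), the integrand equals $e^{\langle\delta\mathbf s,\mathbf x\rangle}\prod_j(1-u_j)$. Let $\nu$ be the image under $\mathbf u\mapsto\mathbf x$ of the measure
$$e^{-\langle\mathbf a,\mathbf x(\mathbf u)\rangle}\prod_j(1-u_j)\,dm(\mathbf u)\qquad\text{on }(0,1)^d.$$
Then (4) says that $Z_\nu=f$ on the open cube $\mathbf a+\delta(0,1)^d$.

*Step 4: all cubes give the same measure.* Each $\boldsymbol\theta\in\Theta$ is interior to a closed cube contained in $\Theta$. So some measure $\nu_{\boldsymbol\theta}$ has Laplace transform $f$ on an open neighborhood of $\boldsymbol\theta$. By Lemma 1, $\nu_{\boldsymbol\eta}=\nu_{\boldsymbol\theta}$ for every $\boldsymbol\eta$ in that neighborhood. Thus $\boldsymbol\theta\mapsto\nu_{\boldsymbol\theta}$ is locally constant, and it is constant because $\Theta$ is connected. ■

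## 4. Exponential Families and Bregman Divergences

We now match regular measures with admissible functions. We then take conjugates and check that two measures give the same divergence precisely when they give the same family.

### 4.1 Cumulant Functions

**Proposition 1** *A function is admissible if and only if it equals $\psi_\nu$ on all of $\mathbb R^d$ for some regular measure $\nu$.*

**Proof** Let $\nu\neq0$. For distinct $\boldsymbol\theta,\boldsymbol\eta\in\Theta_\nu$ and $0<t<1$, Hölder's inequality gives
$$\psi_\nu(t\boldsymbol\theta+(1-t)\boldsymbol\eta)\le t\psi_\nu(\boldsymbol\theta)+(1-t)\psi_\nu(\boldsymbol\eta),$$
with equality exactly when $\langle\boldsymbol\theta-\boldsymbol\eta,\mathbf x\rangle$ is $\nu$-almost everywhere constant. If $\Theta_\nu$ is non-empty and open, then $\boldsymbol\theta-\boldsymbol\eta$ can have any direction. In that case, $\nu$ is regular if and only if $\psi_\nu$ is strictly convex on $\Theta_\nu$.

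Suppose that $\nu$ is regular. Then $\psi_\nu$ is strictly convex on $\Theta_\nu$, closed by Fatou's lemma, and continuous on $\Theta_\nu$ by convexity. Moreover,
$$\sum_{k,l}\alpha_k\overline{\alpha_l}\,Z_\nu(\boldsymbol\theta_k+\boldsymbol\theta_l)=\int\Big|\sum_k\alpha_ke^{\langle\boldsymbol\theta_k,\mathbf x\rangle}\Big|^2d\nu(\mathbf x)\ge0 .$$
So $\psi_\nu$ is admissible.

Conversely, let $\psi$ be admissible with domain $\Theta$. Theorem 1 gives a measure $\nu$ with $\psi_\nu=\psi$ on $\Theta$. Suppose that some $\boldsymbol\eta\in\Theta_\nu$ lies outside $\Theta$. Pick $\boldsymbol\theta\in\Theta$, and let $\boldsymbol\zeta$ be the first point outside $\Theta$ on the segment from $\boldsymbol\theta$ to $\boldsymbol\eta$. On $[\boldsymbol\theta,\boldsymbol\zeta)$ we have
$$\psi=\psi_\nu\le\max\{\psi_\nu(\boldsymbol\theta),\psi_\nu(\boldsymbol\eta)\}<\infty .$$
Since $\psi$ is closed, $\psi(\boldsymbol\zeta)<\infty$, a contradiction. Hence $\Theta_\nu=\Theta$ and $\psi_\nu=\psi$ everywhere. By the first paragraph, $\nu$ is regular. ■

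### 4.2 Conjugate Functions

The next lemma confirms that the conjugate of a cumulant function generates a Bregman divergence. Identity (5) is the observation of Forster and Warmuth (2000).

**Lemma 3** *Let $\nu$ be regular, $\psi=\psi_\nu$ and $\phi=\psi^*$. Then $\phi$ satisfies the conditions of Definition 1. For each $\boldsymbol\theta\in\Theta_\nu$, the mean $\boldsymbol\mu$ of $P_{\nu,\boldsymbol\theta}$ lies in $\operatorname{int}(\operatorname{dom}\phi)$, and*
$$e^{\langle\boldsymbol\theta,\mathbf x\rangle-\psi(\boldsymbol\theta)}=e^{-d_\phi(\mathbf x,\boldsymbol\mu)}\,e^{\phi(\mathbf x)},\qquad\mathbf x\in\operatorname{dom}\phi.\tag{5}$$

**Proof** Since $\Theta_\nu$ is open, we may differentiate under the integral sign, which gives $\nabla\psi(\boldsymbol\theta)=\boldsymbol\mu$. Strict convexity makes $\nabla\psi$ injective. By (C1) and (C2),
$$\partial\phi(\mathbf y)=\{\boldsymbol\theta\in\Theta_\nu:\nabla\psi(\boldsymbol\theta)=\mathbf y\}.$$
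This set is a singleton for $\mathbf y\in\nabla\psi(\Theta_\nu)$ and is empty otherwise. By (C2), $\operatorname{int}(\operatorname{dom}\phi)=\nabla\psi(\Theta_\nu)$, and $\phi$ is differentiable there with $\nabla\phi=(\nabla\psi)^{-1}$.

If $\phi$ were affine on a segment in this set, its gradient at the midpoint would be a subgradient at both ends, contradicting the injectivity of $\nabla\phi$. So $\phi$ is strictly convex there. Finally, (C1) gives
$$\langle\boldsymbol\theta,\mathbf x\rangle-\psi(\boldsymbol\theta)=\phi(\boldsymbol\mu)+\langle\mathbf x-\boldsymbol\mu,\nabla\phi(\boldsymbol\mu)\rangle=\phi(\mathbf x)-d_\phi(\mathbf x,\boldsymbol\mu).\qquad■$$

### 4.3 The Bijection

**Theorem 2 (Banerjee et al., 2005, Theorem 6)** *The assignment $\mathcal F_\nu\mapsto d_{\psi_\nu^*}$ is a well-defined bijection from the regular exponential families on $\mathbb R^d$ onto the regular Bregman divergences.*

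**Proof** By Proposition 1 and Lemma 3, the functions $d_{\psi_\nu^*}$ with $\nu$ regular are exactly the regular Bregman divergences. It remains to show, for regular $\nu_1,\nu_2$ and $\phi_j=\psi_{\nu_j}^*$, that $\mathcal F_{\nu_1}=\mathcal F_{\nu_2}$ if and only if $d_{\phi_1}=d_{\phi_2}$.

For fixed $\mathbf a\in\mathbb R^d$ and $c\in\mathbb R$, consider the statements

1. $d\nu_2(\mathbf x)=e^{\langle\mathbf a,\mathbf x\rangle+c}\,d\nu_1(\mathbf x)$;
2. $\psi_{\nu_2}(\boldsymbol\theta)=\psi_{\nu_1}(\boldsymbol\theta+\mathbf a)+c$ for all $\boldsymbol\theta$;
3. $\phi_2(\mathbf x)=\phi_1(\mathbf x)-\langle\mathbf a,\mathbf x\rangle-c$ for all $\mathbf x$.

The first two are equivalent by Lemma 1, and the last two by conjugation and (C1).

Statement 1 holds for some $\mathbf a,c$ exactly when the families are equal. Indeed, it gives $\Theta_{\nu_2}=\Theta_{\nu_1}-\mathbf a$ and $P_{\nu_2,\boldsymbol\theta}=P_{\nu_1,\boldsymbol\theta+\mathbf a}$. Conversely, any equality $P_{\nu_2,\boldsymbol\theta}=P_{\nu_1,\boldsymbol\eta}$ yields statement 1 on division by a positive density.

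Statement 3 holds for some $\mathbf a,c$ exactly when the divergences are equal. Indeed, affine terms cancel in Definition 1. Conversely, equal divergences have the same domain, and for fixed $\mathbf y$ the function $d_{\phi_j}(\cdot,\mathbf y)$ differs from $\phi_j$ by an affine function. ■

### 4.4 Examples

**Example 1 (Poisson)** The function $\psi(\theta)=e^\theta$ is the cumulant function of the measure with mass $1/k!$ at each integer $k\ge0$. Its conjugate is $\phi(x)=x\log x-x$ on $[0,\infty)$. Theorem 2 pairs the Poisson family with $d_\phi(x,y)=x\log(x/y)-x+y$.

**Example 2 (Closedness is necessary)** Let $\psi(\theta)=-\sqrt{-2\theta}$ for $\theta<0$, and $\psi(\theta)=\infty$ otherwise. On $(-\infty,0)$, the function $e^\psi$ is the Laplace transform of the Lévy density $(2\pi x^3)^{-1/2}e^{-1/(2x)}$, $x>0$. So $\psi$ meets every condition of Definition 4 except closedness. Its conjugate is $\phi(x)=1/(2x)$ on $(0,\infty)$, which generates the inverse Gaussian divergence $(x-y)^2/(2xy^2)$.

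If this divergence came from a regular $\nu$, then $\phi$ would differ from $\psi_\nu^*$ by an affine function, and $\operatorname{dom}\phi^*$ would be a translate of the open set $\Theta_\nu$. But $\operatorname{dom}\phi^*=(-\infty,0]$.

The same argument applies to every $\psi$ that meets the other conditions of Definition 4. Its closure $\psi^{**}$ agrees with $\psi$ on $\Theta$ and is infinite outside the closure of $\Theta$. If $d_{\psi^*}$ comes from a regular family, then $\operatorname{dom}\psi^{**}$ is open, so it equals $\Theta$, and $\psi=\psi^{**}$ is closed.

## 5. Related Work

Theorem 2 and the plan of proving it through exponential convexity are due to Banerjee et al. (2005). Section 4 follows that plan, with direct proofs of the classical facts on cumulant functions that it needs (Barndorff-Nielsen, 1978). Frongillo and Reid (2014) revisit the bijection through convex duality and extend the correspondence to generalized exponential families.

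Theorem 1 goes back to Bernstein (1929) and Widder (1934) for $d=1$, and to Devinatz (1955) in several variables. For boxes, see also Akhiezer (1965) and Berg et al. (1984, Theorem 6.5.12). For general convex domains, see Shucker (1984). Jorgensen et al. (2016) give a guide to these results. The comparison below concerns methods, and is not a line-by-line comparison with the older texts.

Three routes to such representations are well established. The first, Widder's, shows that $f$ is analytic and applies Hamburger's moment theorem to its derivatives. Our proof of Theorem 1 never differentiates $f$. Analyticity enters only through the uniqueness lemma, which the theorem needs in any case.

The second route builds a Hilbert space from the kernel and defines unbounded symmetric operators on it. One must then prove self-adjointness, show that the spectral measures commute, and apply the joint spectral theorem. Putinar and Schmüdgen (2008) explain this method for power moments. In our proof, the passage to several variables is the single line (3).

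The third route is the closest to ours. Berg et al. (1984, Section 6.5) use one-dimensional moment theory to obtain unique representations on semigroups of rationals, and pass to products by an extension theorem for Radon bimeasures. The ideas of using rational exponents and of treating the coordinates separately belong to that approach. Rational powers also appear in Viselter (2012), and coordinatewise approximation in Petersen (1982). Our simplification is to place the problem in a dense subspace of $C[0,1]$ that contains the constants. Positivity then implies continuity, and one interpolation argument replaces both the moment theorem and the bimeasure theorem. Since the cube is compact, no tail estimates are needed.

The remaining devices are classical as well. Factoring non-negative polynomials is the standard way to obtain positivity in the Hamburger problem (Akhiezer, 1965). Lemma 2(a) follows the duality proof of the Müntz-Szász theorem (Rudin, 1987). Step 2 is modeled on the solution of the Hausdorff moment problem by discrete measures (Hildebrandt and Schoenberg, 1933), with approximate hat functions in place of Bernstein polynomials.

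## 6. Concluding Remarks

We have proved the bijection between regular exponential families and regular Bregman divergences together with the representation theorem on which it rests. The construction is the same in every dimension and assumes only continuity of the exponentially convex function.

The proof of Theorem 1 also uses less than its hypotheses provide. It needs the inequality of Definition 3 only on small cubes, and only for coefficient arrays of the product form in (3). It needs the open set $\Theta$ only to be connected. For continuous functions, these local tests therefore already imply exponential convexity.

## Appendix A. The Set on Which the Density Formula Holds

The bijection does not depend on this appendix. For applications, it is useful to know that (5) covers almost every observation for the two kinds of base measure treated in Theorem 3 of Banerjee et al. (2005).

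**Proposition 2** *Let $\nu$ be regular, and either discrete or absolutely continuous with respect to Lebesgue measure. Then $\nu$-almost every point lies in $\operatorname{dom}\phi$, where $\phi=\psi_\nu^*$.*

**Proof** Bounded sets have finite measure, since $\Theta_\nu\neq\emptyset$. Let $A$ be a bounded Borel set with $\nu(A)>0$ and barycenter $\mathbf x_A$. Jensen's inequality gives $Z_\nu(\boldsymbol\theta)\ge\nu(A)e^{\langle\boldsymbol\theta,\mathbf x_A\rangle}$ for all $\boldsymbol\theta$, so $\phi(\mathbf x_A)\le-\log\nu(A)<\infty$.

Taking $A$ to be a single atom settles the discrete case. Taking small balls shows that the support of $\nu$ lies in the closure of $\operatorname{dom}\phi$. The boundary of a convex set has Lebesgue measure zero, which settles the other case. ■
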